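\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\eps}{\varepsilon}

\title{When Redundancy Does Not Matter:\\ A Coding Theorem for Machine Teaching\\ in Universal Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a universal programming language every computable concept has infinitely many representations, and their equivalence is undecidable. The Greedy protocol of Ferri et al.\ ignores equivalence and gives each program in turn its smallest unused witness set. We determine its teaching size in every additively optimal language: for a program of length $m$, it is the size of the smallest consistent witness whose Kolmogorov complexity reaches $m\pm O(1)$. It follows that, up to one extra example with a short input, Greedy is as good on every concept as any computable learner, and its teaching size is independent of the language. For the Eager (Occam) protocol, in contrast, a change of language can raise the teaching size beyond every computable bound. On finite Boolean domains, a single language brings Greedy within a constant number of examples of Optimal for every computable sequence of concept classes. These results require a consistent program to halt on all inputs up to the size of the witness. If it only has to halt on the inputs shown, we prove that Greedy loses $O(\sqrt{m\log m})$ bits on concepts with linearly bounded outputs, and that this is tight in every optimal language.
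\end{abstract}

\section{Introduction}
\label{sec-intro}

In \emph{machine teaching} a teacher selects a set of labelled examples, the witness, from which a learner recovers a target concept~\cite{GK}. When concepts are given by programs, a natural cost is the \emph{teaching size} of Telle et al.~\cite{THF}, the number of bits in the witness. Teaching size measures the cost of showing a concept, much as Kolmogorov complexity measures the cost of describing it.

Kolmogorov complexity rests on the invariance theorem: some description methods are as good as all computable ones, and it does not matter which of them we use~\cite{LV}. To our knowledge no such theorem has been available for the protocols of machine teaching. Hern\'andez-Orallo and Telle~\cite{HT} observed that their measure of teaching depends on the universal machine, and suggested looking for versions that depend on it less.

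Ferri et al.~\cite{FGHHT} drew attention to the role of redundancy. A concept has many programs, and teacher and learner cannot tell which ones are equivalent. They compared three protocols. In \emph{Eager}, the learner returns the first program consistent with the witness. In \emph{Greedy}, every program in turn receives the first consistent witness not yet used, even if its concept has already been taught. \emph{Optimal} is the best matching of representations to consistent witnesses. They proved that redundant copies can cancel the advantage of Greedy over Eager, and that Greedy can be arbitrarily far from Optimal. For the universal language P3 they could not compute Optimal, but they observed that the witnesses of Greedy tend to be shorter than the programs they identify. This leaves three questions about universal languages. How large is the witness that Greedy uses? Could another protocol do better? How much do the answers depend on the language and its redundancy?

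Later work on Greedy has dealt with finite classes. H{\aa}vardstun et al.~\cite{HKST} proved the conjecture of~\cite{FGHHT} on projections of binary matrices. Simon~\cite{Simon} showed that Greedy equals Optimal for an order of the concepts tailored to the given class. Simon and Telle~\cite{ST} showed that, without redundancy and for any order, Greedy uses at most twice as many examples as Optimal, provided Optimal uses at most a fifth of the domain.

We answer the three questions for the \emph{additively optimal} languages, which are the ones used to define Kolmogorov complexity. In Section~\ref{sec-coding} we prove a coding theorem, which says informally:
\begin{quote}
Greedy teaches a program as soon as some consistent witness contains as many bits of information as the program is long.
\end{quote}
Neither the other programs nor their order appear in this description. Its accuracy depends on how we treat programs that do not always halt. If a consistent program must halt on all inputs up to the size of the witness, the number of bits is exact up to an additive constant (Theorem~\ref{thm-strict}). If it need only halt on the inputs shown, then for programs of length $m$ with linearly bounded outputs the witness can grow by $\Theta(\sqrt{m\log m})$ bits, and by no more (Theorems~\ref{thm-plain} and~\ref{thm-tight}).

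In Section~\ref{sec-comp} we draw the consequences. Up to lower-order terms, Greedy is as good as every computable learner, concept by concept, even a learner designed with full knowledge of the equivalence classes. Its teaching size is therefore invariant under a change of optimal language, whereas that of Eager is not. In an arbitrary language, P3 included, the additional loss is bounded in terms of a single number, the excess of the length of the first program for the concept over the complexity of the concept. In an optimal language a witness is never shorter than its program by more than a constant. Finally, on Boolean domains one fixed order, with all its redundancy, is within an additive constant of Optimal on every computable sequence of classes.

Our proofs borrow several ideas. The link between on-line matchings and short descriptions comes from Muchnik's theorem~\cite{Muchnik}, as developed by Musatov et al.~\cite{MRS} and Bauwens et al.~\cite{BMVZ}, and Lemma~\ref{lem-extend} is a counting argument of their kind. In those works the graph is designed for the purpose, whereas here it is dictated by what the programs compute. Lemma~\ref{lem-upper} uses a monotonicity of greedy matchings familiar from Karp et al.~\cite{KVV}. Lemma~\ref{lem-depth} follows the growth of alternating paths, as is done for matchings in expanders~\cite{Motwani}. Section~\ref{sec-disc} discusses the meaning and the limits of the results.

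\section{Machine Teaching definitions}
\label{sec-defs}

An example is a pair $(x,y)$ with input $x\in X$ and output $y\in Y$. We consider two settings.
\begin{itemize}
\item In the \emph{string setting}, $X=Y=\{0,1\}^*$ and an example has size $s(x,y)=|x|+|y|+1$. The empty string is $\eps$.
\item In the \emph{Boolean setting}, $X=\{1,\dots,n\}$, $Y=\{0,1\}$ and every example has size $1$. Here every algorithm, including those defining languages and Kolmogorov complexity, receives $n$ as an additional input.
\end{itemize}
A \emph{witness} $w$ is a finite set of examples with distinct inputs. It has $|w|$ examples, and its size $s(w)$ is the sum of their sizes. We identify partial functions with their graphs, so $w\subseteq g$ says that $g$ agrees with all examples in $w$. Strings are ordered by length and then lexicographically. Examples are ordered by size, then input, then output. Witnesses are ordered by size, and of two witnesses of equal size the earlier is the one containing the first example of their symmetric difference. We write $\prec$ for all these orders.

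A \emph{language} $\varphi$ is a partial computable function $(p,x)\mapsto\varphi_p(x)\in Y$, where the \emph{program} $p$ is a binary string. A language such as P3 is put in this form by naming its $i$th program with the $i$th binary string, which does not affect the protocols. Following Schnorr~\cite{Schnorr}, $\varphi$ is (additively) \emph{optimal} if for every language $\psi$ there is a total computable translation $\theta$ with $\varphi_{\theta(p)}=\psi_p$ and $|\theta(p)|\le |p|+O(1)$. For example, let $\psi^0,\psi^1,\dots$ be a standard enumeration of all languages. Then the language $\chi$ given by $\chi_{1^e0z}=\psi^e_z$ is optimal.

A \emph{concept} is a total computable function $c:X\to Y$. Let $\ell_\varphi(c)$ be the length of its first program in $\varphi$, and let $K(c)=\ell_\chi(c)$ be its complexity. The \emph{excess} of $\varphi$ at $c$ is
\[
\delta_\varphi(c)=\max\{0,\ \ell_\varphi(c)-K(c)\}.
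\]
In an optimal language $\ell_\varphi(c)=K(c)\pm O(1)$, so the excess is bounded.

Since programs need not halt, there are two natural notions of consistency. A program $p$ is \emph{consistent} with $w$ if $w\subseteq\varphi_p$ and $p$ halts on all inputs in $D(w)$, where:
\begin{itemize}
\item under \emph{plain consistency}, $D(w)=\dom w$;
\item under \emph{strict consistency}, $D(w)=\{x:|x|\le s(w)\}$ in the string setting, and $D(w)=X$ in the Boolean setting.
\end{itemize}
The two notions agree on programs that compute concepts. Strict consistency in the Boolean setting is the formal model of~\cite{FGHHT}, where each representation denotes a subset of $X$. Plain consistency in the string setting is their model for P3, without a limit on running time.

\emph{Greedy} goes through the programs in order. At its turn, $p$ receives the earliest unused witness consistent with it, denoted $T(p)$. If there is none we put $s(T(p))=\infty$. The learner inverts $T$. By~\cite[Theorem~1]{FGHHT}, the same mapping results if the witnesses take turns instead. Let $U_m$ be the set of witnesses used by programs of length at most $m$, so that $|U_m|<2^{m+1}$. Two properties are immediate.
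\begin{enumerate}
\item[(G1)] If $|p|\le m$ and $w$ is consistent with $p$, then $w\in U_m$ or $T(p)\prec w$.
\item[(G2)] If $w$ is consistent with $p$, and all earlier witnesses consistent with $p$ are used before the turn of $p$, then $w$ is used by the end of that turn.
\end{enumerate}
The Greedy teaching size of a concept is $G_\varphi(c)=s(T(r))$ for the first program $r$ of $c$. Later programs of $c$ can only receive later witnesses. The Eager teaching size $E_\varphi(c)$ is the least size of a witness whose earliest consistent program computes $c$.

For a finite object such as a witness, $K(w)$ denotes plain Kolmogorov complexity~\cite{LV}. Fewer than $2^m$ objects have complexity below $m$. If a set of at most $2^{m+1}$ objects can be enumerated from $m$, then its members have complexity at most $m+O(1)$, because an index padded to $m+1$ bits also reveals $m$. Further data needed for the enumeration can be supplied at twice its complexity.

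A \emph{computable learner} is any partial computable map $L$ from witnesses to programs of some language. It \emph{teaches $c$ with $w$} if $w\subseteq c$ and $L(w)$ computes $c$. We place no restriction on collusion, nor on how the teacher finds $w$. Decompressing a witness and applying $L$ defines a language, so
\begin{equation}
\label{eq-learner}
K(c)\le K(w)+O(1)\qquad\text{whenever $L$ teaches $c$ with $w$.}
\end{equation}
This suggests the central quantity of the paper, the least size at which examples of $c$ can hold $m$ bits of information:
\[
\sigma_c(m)=\min\{\,s(w): w\subseteq c,\ K(w)\ge m\,\},
\]
with $\min\emptyset=\infty$. By \eqref{eq-learner}, a computable learner needs size at least $\sigma_c(K(c)-O(1))$.

In the string setting we call $c$ \emph{$\lambda$-tame} if $s(x,c(x))\le\lambda(|x|+1)$ for all $x$, and \emph{tame} when $\lambda$ is understood. Predicates and length-preserving functions are $2$-tame. Hidden constants may depend on the languages, the learner and $\lambda$, but never on the concept, the program, the witness or $n$. Logarithms are binary, and in error terms $\log m$ stands for $\log(m+2)$.

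\section{The coding theorem}
\label{sec-coding}

\subsection{Strict Consistency}

We first show that short programs use only witnesses of low complexity. We cannot simply simulate Greedy, since an early program may halt very late and displace many others. However, a displacement never frees a witness.

\begin{lemma}
\label{lem-upper}
Let $\varphi$ be any language, and let consistency be strict or decidable. Then $K(w)\le m+O(1)$ for all $w\in U_m$.
\end{lemma}

\begin{proof}
Given $p$, we can enumerate the witnesses consistent with $p$ in increasing order. This is clear if consistency is decidable. Under strict consistency we go through the witnesses in order, and at $w$ wait for $p$ to halt on $D(w)$. If we wait forever, then no later witness is consistent with $p$ either.

Cut each of these lists after the part enumerated in $\tau$ steps. Run Greedy on the programs of length at most $m$ with the cut lists, and let $U^\tau_m$ be the set of witnesses used. This set is computable from $m$ and $\tau$.

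We claim that after each turn, every witness used in the cut run is also used in the true run. Suppose this holds before the turn of $p$, and $p$ receives $w$ in the cut run. The cut list is an initial segment of the true list. So all earlier witnesses consistent with $p$ are already used in the cut run, and hence in the true run. Now (G2) completes the induction, and $U^\tau_m\subseteq U_m$.

For large $\tau$, the cut list of each $p$ with $|p|\le m$ contains $T(p)$ whenever $T(p)$ is defined, and then the two runs coincide. Thus $U_m=\bigcup_\tau U^\tau_m$ can be enumerated from $m$. It has fewer than $2^{m+1}$ members.
\end{proof}

For the converse we must place programs of our choice in the language, in an order of our choice. This is possible however the language arranges its programs.

\begin{lemma}
\label{lem-block}
Let $\varphi$ be optimal, and let $g_{m,i}$, for $m\ge0$ and $0\le i<2^m$, be uniformly partial computable functions. Then for every $m$ there are programs $q_0\prec q_1\prec\dots\prec q_{2^m-1}$ of length at most $m+O(1)$ with $\varphi_{q_i}=g_{m,i}$.
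\end{lemma}

\begin{proof}
Let $\theta$ translate $\chi$ into $\varphi$. By the recursion theorem there is an index $e$ such that $\psi^e$ treats a program $z$ of length $m$ as follows. It computes $\theta(1^e0z')$ for all $z'$ of length $m$. If these strings are distinct, it sorts them as $q_0\prec q_1\prec\cdots$ and behaves as $g_{m,i}$, where $q_i=\theta(1^e0z)$. Otherwise it finds the first $z_0$ that shares its image with another string, and is nowhere defined if $z=z_0$ and constantly $0$ if $z\ne z_0$.

The second case cannot occur, since $\varphi_{\theta(1^e0z)}=\psi^e_z$ and one program cannot compute two different functions. In the first case $\varphi_{q_i}=g_{m,i}$ and $|q_i|\le m+e+O(1)$.
\end{proof}

\begin{lemma}
\label{lem-lower}
Let $\varphi$ be optimal, with either notion of consistency. Let $r$ be any program with $T(r)=w$, and let $g$ be the restriction of $\varphi_r$ to $D(w)$. Then some witness $w'\subseteq g$ with $w'\preceq w$ has $K(w')\ge|r|-O(1)$.
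\end{lemma}

\begin{proof}
Call a witness $u$ \emph{$m$-light} if it extends to a table $f:D(u)\to Y$ such that $K(u')<m$ for all $u'\subseteq f$ with $u'\preceq u$. Given $m$, we can enumerate all such pairs $(u,f)$. Whenever one appears, go through the witnesses $u'\subseteq f$ with $u'\preceq u$ in increasing order, and append $(u',f)$ to a list unless $u'$ is already listed. Note that $D(u')\subseteq D(u)$ under both notions of consistency.

The resulting list $(u_0,f_0),(u_1,f_1),\dots$ contains every $m$-light witness. It has fewer than $2^m$ entries, since the $u_i$ are distinct and have complexity below $m$. A program computing the finite function $f_i$ is consistent with $u_i$, and every earlier witness consistent with it is among $u_0,\dots,u_{i-1}$.

Apply Lemma~\ref{lem-block} with $g_{m,i}=f_i$, taking $g_{m,i}$ to be nowhere defined if the $i$th entry never appears. By (G2) and induction on $i$, the witness $u_i$ is used by the end of the turn of $q_i$. So for some constant $a$, all $m$-light witnesses lie in $U_{m+a}$.

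Now put $m=|r|-a-1$, which we may assume is positive. Since $w=T(r)\notin U_{|r|-1}$, the witness $w$ is not $m$-light. In particular the table $g$ fails the condition, which gives $w'$.
\end{proof}

Together, Lemmas~\ref{lem-upper} and~\ref{lem-lower} determine the size of every witness that Greedy uses for a concept.

\begin{theorem}[Coding theorem]
\label{thm-strict}
Let $\varphi$ be an optimal language with strict consistency, in either setting. There is a constant $a$ such that for every concept $c$ and every program $r$ of $c$,
\[
\sigma_c(|r|-a)\ \le\ s(T(r))\ \le\ \sigma_c(|r|+a).
\]
The upper bound holds in every language.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem-lower}. For the upper bound, let $w\subseteq c$ have $K(w)\ge|r|+a$. If $a$ is large enough then $w\notin U_{|r|}$ by Lemma~\ref{lem-upper}, so $T(r)\prec w$ by (G1).
\end{proof}

To use the theorem we need to know what it costs to raise the complexity of a witness by $j$ bits. The choice of a few more inputs is enough, whatever the outputs on them are.

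\begin{lemma}
\label{lem-extend}
There is a constant $a_0$ with the following property. Let $c$ be a concept, $w\subseteq c$, $j\ge0$ and $h\ge1$. Let $Z$ be a finite set of inputs outside $\dom w$ with
\[
\binom{|Z|}{h}\ \ge\ 2^j\,(j+h+1)^{a_0}\binom{|w|+h}{h}.
\]
Then there is a set $v\subseteq c$ of $h$ examples with inputs in $Z$ such that $K(w\cup v)\ge K(w)+j$.
\end{lemma}

\begin{proof}
Put $m=K(w)$ and $e=\lfloor a_0\log(j+h+1)\rfloor$. Let each witness $u$ with $K(u)<m+j$ and $|u|\ge h$ divide one unit of weight equally among the $\binom{|u|}{h}$ witnesses obtained from it by deleting $h$ examples. The total weight is below $2^{m+j}$.

If the conclusion fails, then $w$ receives weight at least $2^{j+e}$. Fewer than $2^{m-e}$ witnesses receive this much, so $e<m$, and they can be enumerated from $m,j,h,e$. We can therefore describe $w$ by self-delimiting codes for $j,h,e$ followed by an index of exactly $m-e$ bits, whose length reveals $m$. This gives $m\le m-e+O(\log(j+h+e+1))$, which is false if $a_0$ is large enough.
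\end{proof}

In the string setting, take $h=1$ and let $Z$ consist of the first inputs outside $\dom w$. For all $w\subseteq c$ and $j\ge 0$ we obtain an input $x$ with
\begin{equation}
\label{eq-one}
\begin{gathered}
|x|\le j+\log(|w|+1)+O(\log(j+2)),\\
K\bigl(w\cup\{(x,c(x))\}\bigr)\ge K(w)+j .
\end{gathered}
\end{equation}
For $\lambda$-tame $c$ and $m,j\ge0$ we then have
\begin{equation}
\label{eq-tame}
\sigma_c(m)\le\lambda(m+1),\qquad \sigma_c(m+j)\le\sigma_c(m)+O(j+\log m).
\end{equation}
The first bound holds because one of the $2^m$ witnesses $\{(x,c(x))\}$ with $|x|=m$ has complexity at least $m$. The second follows from the first, from \eqref{eq-one} and from $|w|\le s(w)$. Since also $K(w)=O(s(w)+1)$, tame concepts have $\sigma_c(m)=\Theta(m)$, so errors of size $o(m)$ are of lower order.

\subsection{Plain Consistency}

In this subsection we work in the string setting with plain consistency. The proof of Lemma~\ref{lem-upper} now fails. When a program is seen to halt on a new input it may move to an earlier witness and free its old one, and it may do so exponentially often. What survives is a bound on the complexity of a used witness after some of its examples are deleted.

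\begin{lemma}
\label{lem-depth}
Let $\varphi$ be any language. Suppose $w\cup v\in U_m$, where $w$ and $v$ are disjoint and $|v|=t\ge1$. Then
\[
K(w)\ \le\ m+\frac mt+O\bigl(K(\dom v)+\log(m+s(w)+2)\bigr).
\]
\end{lemma}

\begin{proof}
Let $P$ be the set of programs of length at most $m$, and let $k=2^{\lceil (m+1)/t\rceil}$. Let $W'$ be the finite set of witnesses that have size exactly $s(w)$ and no input in $\dom v$. Thus $w\in W'$. Call $F\subseteq W'$ \emph{assignable} if there is a map $f:F\to P$ that sends each witness to a program consistent with it, and sends at most $k$ witnesses to each program.

If a set is assignable, we eventually verify this by running all programs in $P$ in parallel. Start with $F=\emptyset$, and add a witness $u\in W'$ whenever $F\cup\{u\}$ is verified to be assignable. Given $m$, $s(w)$ and $\dom v$, this enumerates a maximal assignable set $F$. Since $|F|\le k2^{m+1}$, it suffices to prove that $w\in F$.

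Suppose not, and fix an assignment $f$ of $F$. For $u\in W'$ and $u'\in F$, draw an arc $u\to u'$ if $f(u')$ is consistent with $u$. Call a witness \emph{reachable} if there is a path to it from $w$, possibly of length zero. We claim:
\begin{quote}
$(*)$ If $p\in P$ is consistent with a reachable witness, then $|f^{-1}(p)|=k$.
\end{quote}
Otherwise take a simple path $w=u_0\to u_1\to\dots\to u_d$ with $u_d$ consistent with $p$. Assign $u_i$ to $f(u_{i+1})$ for $i<d$, and $u_d$ to $p$. The load of $p$ grows by one and all other loads are unchanged. So $F\cup\{w\}$ is assignable, contradicting maximality.

Delete the examples of $v$ one at a time, obtaining $v=v_0\supsetneq v_1\supsetneq\dots\supsetneq v_t=\emptyset$. We construct sets $A_0,\dots,A_t$ of reachable witnesses such that
\[
|A_i|=k^i\qquad\text{and}\qquad u\cup v_i\in U_m\ \text{ for all }u\in A_i .
\]
Take $A_0=\{w\}$. Given $A_i$ with $i<t$, for each $u\in A_i$ let $p_u\in P$ be the program with $T(p_u)=u\cup v_i$. Members of $W'$ are disjoint from $v$, so these programs are distinct. Each $p_u$ is consistent with $u$. By $(*)$, the set
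\[
A_{i+1}=\bigcup_{u\in A_i}f^{-1}(p_u)
\]
consists of $k^{i+1}$ reachable witnesses. Let $u'\in f^{-1}(p_u)$. Both $u'$ and $v_{i+1}$ are contained in $\varphi_{p_u}$, so their union is consistent with $p_u$. Moreover,
\[
s(u'\cup v_{i+1})=s(w)+s(v_{i+1})<s(w)+s(v_i)=s(T(p_u)).
\]
Hence $u'\cup v_{i+1}\in U_m$ by (G1), which completes the induction.

At the end $A_t\subseteq U_m$ and $|A_t|=k^t\ge2^{m+1}$, a contradiction.
\end{proof}

Balancing the loss $m/t$ against the size of $t$ further examples gives the coding theorem for plain consistency.

\begin{theorem}
\label{thm-plain}
Let $\varphi$ be an optimal language with plain consistency. For every tame concept $c$ and every program $r$ of $c$, of length $m$,
\[
\sigma_c(m-O(1))\ \le\ s(T(r))\ \le\ \sigma_c(m)+O\bigl(\sqrt{m\log m}\bigr).
\]
The upper bound holds in every language.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem-lower}. For the upper bound, note that $T(r)$ is defined, as $r$ is consistent with infinitely many witnesses. So we may assume that $m$ is large.

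Let $t=\lceil\sqrt{m/\log m}\,\rceil$ and $m'=m+\lceil m/t+a\log m\rceil$, for a constant $a$ chosen below. For large $m$ we have $m'\le2m$. Take $w\subseteq c$ with $K(w)\ge m'$ and $s(w)=\sigma_c(m')$. By \eqref{eq-tame}, $|w|\le s(w)\le\lambda(2m+1)$.

Split the first $(|w|+1)t$ inputs into intervals of $t$ consecutive inputs. One interval avoids $\dom w$. Let $v$ be the restriction of $c$ to it. Then $K(\dom v)=O(\log m)$ and $s(v)=O(t\log m)$, with constants independent of $a$. If $a$ is large enough, Lemma~\ref{lem-depth} shows that $w\cup v\notin U_m$. By (G1) and \eqref{eq-tame},
\[
s(T(r))\le\sigma_c(m')+O(t\log m)\le\sigma_c(m)+O(m/t+t\log m).\qedhere
\]
\end{proof}

The error term cannot be improved, and no choice of optimal language avoids it.

\begin{theorem}
\label{thm-tight}
Let $\varphi$ be any optimal language with plain consistency. There are $8$-tame concepts $c$ of arbitrarily large complexity $m=K(c)$ with
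\[
G_\varphi(c)\ge m+\Omega\bigl(\sqrt{m\log m}\bigr),
\]
although $\sigma_c(m)\le m+O(\log m)$ and one computable learner teaches each of them with a witness of size $m+O(1)$.
\end{theorem}

\begin{proof}
Let $f(x)=1^{7(|x|+1)}$, so that $s(x,f(x))=8(|x|+1)$. At most $3^{S/8}\le2^{S/4}$ witnesses $v\subseteq f$ have size at most $S$. To see this, write down the inputs of $v$, each followed by a separator, and pad with zeros to length $\lfloor S/8\rfloor$.

Let $B$ be a large even integer, and put
\[
V=\{v\subseteq f: s(v)\le B\},\qquad t=1+\max_{v\in V}|v|,\qquad N=tB .
\]
The $k$ shortest strings have total length $\Theta(k\log k)$. Hence $t=\Theta(B/\log B)$ and $B=\Theta(\sqrt{N\log N})$. We divide each string $x$ of length $N$ into $t$ blocks of $B$ bits, and write $x_{\le j}$ for its first $j$ blocks.

\emph{The concept.} Let $z$ be the lexicographically last string of length $N$ with $K(z)\ge N$. Let $c$ agree with $f$, except that $c(z)=\eps$. Then $c$ is $8$-tame. We can compute $c$ from $z$, and $z$ from any program of $c$, so $K(c)=N\pm O(1)$. The witness $\{(z,\eps)\}$ has size $N+1$, and an obvious computable learner recovers $c$ from it. Its complexity is at least $N-O(1)$, so \eqref{eq-tame} gives the bound on $\sigma_c$. It remains to show that all witnesses of $c$ of size at most $N+1+B$ are used before the first program of $c$ has its turn.

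\emph{The competitors.} For $x$ of length $N$, we have $x_{\le j}\succeq z_{\le j}$ if and only if $K(y)<N$ for all $y$ of length $N$ with $y_{\le j}\succ x_{\le j}$. So this condition is semidecidable given $B$, $j$ and $x$. We list partial functions in stages $0,1,\dots,t$.

Stage $0$ lists, in increasing order, the finite functions $v\subseteq f$ with $s(v)\le2N$. Stage $j\ge1$ lists, for each $v\in V$ with $|v|=j-1$ and each string $u$ of length $N-B$, the function
\[
g_{v,u}=v\cup\{(x,\eps): |x|=N,\ x\text{ without its $j$th block is }u,\ x_{\le j}\succeq z_{\le j}\}.
\]
It is well defined because the inputs of $v$ are shorter than $N$.

The list has at most $2^{N/2}+2^{B/4}2^{N-B}\le2^M$ entries, where $M=N-B/2$. Since $M=(t-\frac12)B$ increases strictly with $B$, it determines $B$. So the listed functions are uniformly partial computable from $M$ and their position. By Lemma~\ref{lem-block}, with the remaining functions nowhere defined, they have programs of length at most $M+O(1)$ that take their turns in the order of the list. For large $B$ these all precede the first program of $c$, whose length is at least $N-O(1)$.

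\emph{The used witnesses.} By (G2), after stage $0$ every $v\subseteq f$ with $s(v)\le2N$ is used. We prove by induction on $j\ge1$:
\begin{quote}
After stage $j$, the witness $v\cup\{(x,\eps)\}$ is used whenever $v\in V$, $|v|=j-1$, $|x|=N$ and $x_{\le j}=z_{\le j}$.
\end{quote}
Fix such $v$ and $x$, let $w=v\cup\{(x,\eps)\}$, and let $u$ be $x$ without its $j$th block. Then $w\subseteq g_{v,u}$. Every input $x'$ of length $N$ in the domain of $g_{v,u}$ agrees with $x$ outside block $j$. It therefore satisfies
\[
x'\succeq x\qquad\text{and}\qquad x'_{\le j-1}=z_{\le j-1}.
\]
Consider a witness $w'\prec w$ contained in $g_{v,u}$. Its size is at most $N+1+B\le2N$, so it has at most one input of length $N$. If it has none, it is used by the end of stage $0$. Otherwise $w'=v'\cup\{(x',\eps)\}$ with $v'\subseteq v$. We cannot have $v'=v$, for then $x'\succeq x$ would give $w'\succeq w$. So $|v'|=i-1$ for some $1\le i\le j-1$, and $x'_{\le i}=z_{\le i}$. By induction, $w'$ is used by the end of stage $i$. Now (G2) shows that $w$ is used after stage $j$.

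A witness of $c$ of size at most $N+1+B$ is either contained in $f$ or equal to $v\cup\{(z,\eps)\}$ with $v\in V$. All of these are used after stage $t$. Hence $G_\varphi(c)>N+1+B$.
\end{proof}

\section{Formal comparisons}
\label{sec-comp}

\subsection{Universal Languages}

Throughout this subsection we work in the string setting. The coding theorem and \eqref{eq-learner} involve the same quantity, so Greedy can be compared with all computable learners at once.

\begin{theorem}
\label{thm-universal}
Let $\varphi$ be any language and $L$ any computable learner. Suppose that $L$ teaches $c$ with $w$ and that $c$ has a program in $\varphi$. Put $m=\ell_\varphi(c)$ and $\delta=\delta_\varphi(c)$.
\begin{enumerate}
\item[(a)] Under strict or decidable consistency, $G_\varphi(c)\le s(w)+s(x,c(x))$ for some input $x$ with $|x|\le\delta+\log(|w|+1)+O(\log(\delta+2))$.
\item[(b)] Under plain consistency, $G_\varphi(c)\le s(w)+O(\delta+\sqrt{m\log m})$ if $c$ is tame.
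\end{enumerate}
If $\varphi$ is optimal, both bounds hold with $\delta=O(1)$.
\end{theorem}

\begin{proof}
By \eqref{eq-learner}, $K(w)\ge m-\delta-O(1)$. For (a), apply \eqref{eq-one} with $j=\delta+a$ for a large constant $a$. By Lemma~\ref{lem-upper} the extended witness is not in $U_m$, and (G1) gives the bound. For (b), \eqref{eq-tame} gives $\sigma_c(m)\le s(w)+O(\delta+\log m)$, and we apply the upper bound of Theorem~\ref{thm-plain}.
\end{proof}

The theorem applies to P3 itself, through (a) with a computable limit on running time and through (b) without one. It says that, apart from the error terms, redundant programs can hurt only by making the first program of a concept longer than necessary. They can indeed hurt in this way, and the loss can be proportional to the excess.

\begin{theorem}
\label{thm-excess}
Let $\varphi$ be optimal and let $\kappa\ge1$ be an integer. Let $\varphi'$ list the programs of $\varphi$ in the same order, with each program $p$ repeated $2^{\kappa|p|}$ times. For all large $N$ there is a $2$-tame concept $c$ with $\delta_{\varphi'}(c)=\kappa N\pm O(1)$ such that one computable learner teaches $c$ with size $N+1$, while
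\[
G_{\varphi'}(c)\ge N+1+\delta_{\varphi'}(c)/4
\]
under either notion of consistency.
\end{theorem}

\begin{proof}
Take $y$ of length $N$ with $K(y)\ge N$. Let $c$ output $y$ on input $0^{(\kappa+1)N}$ and $\eps$ on all other inputs. Then $K(c)=N\pm O(1)$, and $c$ can be computed from its witness $\{(y,\eps)\}$. The first copy of a program of length $\ell$ has length $(\kappa+1)\ell\pm O(1)$ in $\varphi'$, which gives the stated excess.

By Lemma~\ref{lem-block}, $\varphi$ has $2^{N-O(1)}$ programs for the constant function $\eps$ before the first program of $c$. At least half of them have length at least $N-O(1)$. So in $\varphi'$ there are $Q\ge2^{(\kappa+1)N-O(1)}$ such programs. By (G2), after their turns the first $Q$ witnesses of the constant function are used.

The constant function has at most $3^S$ witnesses of size at most $S$, and it has the same witnesses as $c$ up to size $(\kappa+1)N$. Since $\log_32>0.63$,
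\[
G_{\varphi'}(c)\ge0.63(\kappa+1)N-O(1)\ge N+0.26\,\kappa N-O(1).\qedhere
\]
\end{proof}

Next we compare two languages with each other. The function $\sigma_c$ does not refer to the language used for teaching, so we obtain an invariance theorem.

\begin{corollary}[Invariance]
\label{cor-invariance}
Let $\varphi$ and $\psi$ be optimal languages.
\begin{enumerate}
\item[(a)] Under strict consistency, every concept $c$ has $G_\psi(c)\le G_\varphi(c)+s(x,c(x))$ for some input $x$ with $|x|\le\log(G_\varphi(c)+1)+O(1)$.
\item[(b)] If $c$ is tame and $m=K(c)$, then $G_\varphi(c)$ and $G_\psi(c)$ both equal $\sigma_c(m)$ up to $O(\log m)$ under strict consistency, and up to $O(\sqrt{m\log m})$ under plain consistency.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), Theorem~\ref{thm-strict} for $\varphi$ gives $w\subseteq c$ with $s(w)\le G_\varphi(c)$ and $K(w)\ge K(c)-O(1)$. Extend $w$ by \eqref{eq-one} with a large constant $j$, and apply Theorem~\ref{thm-strict} for $\psi$. Part (b) follows from Theorems~\ref{thm-strict} and~\ref{thm-plain} together with \eqref{eq-tame}.
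\end{proof}

Eager is unaffected by later copies of a program, so one might expect it to depend less on the language than Greedy does. In fact it has no invariance theorem with any computable error term.

\begin{theorem}
\label{thm-eager}
There are optimal languages $\varphi,\psi$ and $2$-tame concepts $c_2,c_3,\dots$ such that, under either notion of consistency, $E_\varphi(c_N)\le2N+1$ for all $N$, while for every total computable $F$ we have $E_\psi(c_N)>F(N)$ for infinitely many $N$.
\end{theorem}

\begin{proof}
For $y$ of length $N$, let $f_y$ output $y$ on $0^N$ and $\eps$ elsewhere. Let $f'_y$ agree with $f_y$, except that $f'_y(x)=1$ if $|x|>N$ and the $N$th Turing machine halts on empty input within $|x|$ steps. Define
\[
\varphi_{0y}=f_y,\qquad\psi_{0y}=f'_y,\qquad\varphi_{11p}=\psi_{11p}=\chi_p,
\]
with all other programs nowhere defined. Both languages are optimal. For $N\ge2$, choose $y$ of length $N$ that is not the output on $0^N$ of any $\chi$-program shorter than $N$, and put $c_N=f_y$.

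In both languages, $0y$ is the earliest program that outputs $y$ on $0^N$. So in $\varphi$, Eager teaches $c_N$ with $\{(0^N,y)\}$. Now suppose that the $N$th machine halts, after $\tau_N$ steps. In $\psi$, the total program $0y$ then differs from $c_N$ and precedes all programs of $c_N$. To exclude it, a witness needs an input of length at least $\tau_N$, so $E_\psi(c_N)>\tau_N$. If $\tau_N\le F(N)$ held for all but finitely many halting machines, the halting problem would be decidable.
\end{proof}

Greedy relies on a consistency test that is undecidable in a universal language. The size $\sigma_c$ can nevertheless be reached by a computable teacher and learner. Unlike the protocol of~\cite{THF}, they need no bound on running time. They do collude, by spending one example to signal the length of the program.

\begin{theorem}
\label{thm-computable}
For every language there are partial computable maps $T^*$ and $L^*$ such that every program $r$ of a concept $c$ has $T^*(r)\subseteq c$ and $L^*(T^*(r))=r$. If $c$ is tame, then $s(T^*(r))\le\sigma_c(|r|)+O(\log|r|)$.
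\end{theorem}

\begin{proof}
Fix a computable prefix-free code $\gamma$ with $|\gamma(m)|=O(\log m)$~\cite{Elias}, and number the inputs $0,1,2,\dots$ in order. Say that $w$ has \emph{colour} $m$ if the sum of the numbers of its inputs, read in binary from the least significant bit and padded with zeros, begins with $\gamma(m)$. A witness has at most one colour. For any $w\subseteq c$ and any $m$, one of the first $(|w|+1)2^{|\gamma(m)|}$ inputs is an $x\notin\dom w$ such that $w\cup\{(x,c(x))\}$ has colour $m$.

Interleave the following process for all programs $p$. Go through the witnesses of colour $|p|$ in order, and at $u$ wait for $p$ to halt on $\dom u$. If $u\subseteq\varphi_p$ and $u$ is still free, take $u$ and stop. Let $T^*(p)$ be the witness taken by $p$, and $L^*(u)$ the program that takes $u$. Both maps are partial computable.

Let $m=|r|$. At most $2^m$ witnesses of colour $m$ are ever taken, and they can be enumerated from $m$, so their complexity is at most $m+O(1)$. Since $c$ has infinitely many witnesses of colour $m$, $T^*(r)$ is defined.

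Now let $c$ be tame and $m$ large. Put $m'=m+\lceil a\log m\rceil\le2m$, and take $w\subseteq c$ with $K(w)\ge m'$ and $s(w)=\sigma_c(m')=O(m)$. Extend $w$ as above to a witness $u$ of colour $m$, using an input $x$ of length $O(\log m)$. As $w$ is computable from $u$ and $x$, we have $K(u)\ge m'-O(\log m)$. If the constant $a$ is large enough, $u$ is therefore never taken, so $r$ stops before reaching it. By \eqref{eq-tame}, $s(T^*(r))\le s(u)\le\sigma_c(m)+O(\log m)$.
\end{proof}

By \eqref{eq-learner}, \eqref{eq-tame} and Theorem~\ref{thm-computable}, the best teaching size that a computable learner can offer for tame concepts is thus $\sigma_c(K(c))\pm O(\log K(c))$.

We end this subsection with the comparison between witnesses and programs that was made experimentally in~\cite{THF,FGHHT}.

\begin{corollary}
\label{cor-shorter}
Write witnesses in any computable injective binary code in which deleting examples never lengthens the codeword. In an optimal language with plain consistency, every program $r$ taught by Greedy has a witness whose codeword has length at least $|r|-O(1)$.
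\end{corollary}

\begin{proof}
Under plain consistency, Lemma~\ref{lem-lower} gives $w'\subseteq T(r)$ with $K(w')\ge|r|-O(1)$. The codeword of $w'$ has length at least $K(w')-O(1)$, and that of $T(r)$ is no shorter.
\end{proof}

\subsection{Boolean Concepts}

We now turn to the Boolean setting, where size is the number of examples. For a class $C$ of concepts on $\{1,\dots,n\}$, let $\mathrm{Opt}(C)$ be the least $d$ such that the concepts in $C$ can be given distinct consistent witnesses of at most $d$ examples. This is Optimal-1 in~\cite{FGHHT} and the saturating matching number in~\cite{ST}. We use one published fact: for all large $n$, the class of all $2^n$ concepts has $\mathrm{Opt}<0.23n$ (\cite{MSSZ}; see~\cite[Section~6]{ST}).

In the next theorem Greedy runs on all programs of the language. It does not know the class, and it spends witnesses on redundant programs and on concepts outside the class.

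\begin{theorem}
\label{thm-boolean}
Let $\varphi$ be an optimal language with strict consistency. For every computable learner $L$ there is a constant $a$ such that, for all large $n$, whenever $L$ teaches $c$ with $d$ examples,
\[
G_\varphi(c)\le d+a,\qquad\text{and}\qquad G_\varphi(c)\le d+1\ \text{ if }\ d+1\le n/a .
\]
In particular, for every computable sequence of classes $C_n$ and all large $n$,
\[
\max_{c\in C_n}G_\varphi(c)\le\mathrm{Opt}(C_n)+O(1),
\]
and the additive term is at most $1$ if $\mathrm{Opt}(C_n)=o(n)$.
\end{theorem}

\begin{proof}
An optimal matching for $C_n$ can be found by exhaustive search, and its inverse is a computable learner. So the second statement follows from the first. For the same reason, some computable learner teaches every concept with at most $n/4$ examples when $n$ is large. Using it in place of $L$ where necessary, we may assume $d\le n/4$.

Let $w$ be the witness, so that $\ell_\varphi(c)\le K(w)+O(1)$ by \eqref{eq-learner}. By Theorem~\ref{thm-strict} there is a constant $j$ such that $G_\varphi(c)\le|u|$ for every $u\subseteq c$ with $K(u)\ge K(w)+j$. Choose a constant $h$ with $2^h\ge2^j(j+h+1)^{a_0}$, and let $Z=X\setminus\dom w$. For large $n$ we have $|Z|\ge3n/4\ge2(d+h)$, and hence $\binom{|Z|}{h}\ge2^h\binom{d+h}{h}$. Lemma~\ref{lem-extend} now gives $G_\varphi(c)\le d+h$.

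The lemma applies with $h=1$ as soon as $n-d\ge2^j(j+2)^{a_0}(d+1)$. This holds when $d+1\le n/a$ for a large enough constant $a$.
\end{proof}

\section{Discussion}
\label{sec-disc}

Greedy was proposed as a way to teach without deciding which representations are equivalent. In an optimal language, almost nothing is lost by not deciding. For tame concepts, Greedy attains the quantity $\sigma_c(K(c))$ up to lower-order terms, and no computable learner does asymptotically better. This quantity depends on the concept alone, so it can serve as its teaching size in the same sense that $K(c)$ serves as its description length. The amount and the spread of redundancy, which are studied in~\cite{FGHHT}, can add to the leading term only by raising the excess.

The coding theorem also limits what small witnesses can be taken to show. It counts the information in a witness without asking whether that information is about the concept. Greedy has no explicit code, yet it matches every computable coding trick, including those that the condition of Goldman and Mathias~\cite{GM} is meant to exclude. Likewise, by Corollary~\ref{cor-shorter}, a witness that is shorter than its program reflects either an additive constant or a language that is not optimal as encoded.

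Our results are asymptotic, and their constants depend on the language, so they do not predict the small instances that can be run experimentally. We do not claim that P3 is optimal, and only the upper bounds are proved for it. Two questions remain open. Under plain consistency, Theorem~\ref{thm-tight} separates Greedy from the best computable learner, but two optimal languages might still agree with each other up to $O(\log m)$. It would also be valuable to have a coding theorem with polynomial bounds on time or space, which could guide the design of efficient teachers.

\end{document}
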